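# Identification and Adaptation with Binary-Valued Observations under an Unknown Noise Distribution: The Weakest Excitation Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the noise distribution is known, a stochastic regression model can be identified from binary-valued observations in closed loop as soon as the excitation outgrows $\log n$. We determine what replaces this condition when the distribution is unknown. Excitation is measured by an ordinal analogue $\lambda_n$ of the smallest Gram eigenvalue, which depends only on the regressors and thresholds. For a distribution function of smoothness $r\ge1$, a tuning-free polynomial-time algorithm has squared error $O(n^{1/(2r+1)}/\lambda_n)$ almost surely under arbitrary bounded feedback. This is sharp. For non-integer $r$, excitation of order $n^{1/(2r+1)}$ does not suffice for any estimator to be consistent. For every $r$, the bound is minimax optimal up to and including excitation of order $n$, so the root-$n$ rate is unattainable in closed loop. In open loop, by contrast, the $\log n$ condition remains sufficient. The algorithm also attains the optimal order of regret in adaptive prediction and quantile tracking, with no excitation condition.

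## 1. Introduction

### 1.1 Background

We consider the stochastic regression model
$$y_{k+1}=\phi_k^T\theta+v_{k+1},\qquad k=1,2,\dots,\tag{1}$$
with regressor $\phi_k\in\mathbb R^p$, unknown parameter $\theta$ and noise $v_{k+1}$. The output is hidden, and a sensor with threshold $c_k$ reports
$$s_{k+1}=I(y_{k+1}\ge c_k).\tag{2}$$
Both $\phi_k$ and $c_k$ may depend on earlier observations, as they do in any feedback system.

If $F$ is the distribution function of the noise, then $s_{k+1}=0$ has conditional probability $F(c_k-\phi_k^T\theta)$. Most identification algorithms for (1)–(2) evaluate this probability and therefore need $F$. But a user who never sees the output has no residuals from which to learn $F$. The question of this paper is how much excitation is needed when $F$ is unknown.

### 1.2 Related works

The early theory used periodic inputs (Wang, Zhang and Yin, 2003) or persistent excitation (Guo and Zhao, 2013). Zhang, Zhao and Guo (2022) removed these restrictions. For bounded signals and a known noise density that is locally bounded below, their quasi-Newton algorithm satisfies
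$$\|\hat\theta_n-\theta\|^2=O\left(\frac{\log n}{\lambda_{\min}\{I+\sum_{k\le n}\phi_k\phi_k^T\}}\right)\quad\text{a.s.}\tag{3}$$
It is therefore consistent under the condition of Lai and Wei (1982) for least squares. Extensions to saturated sensors and to infinite impulse responses (Zhang and Guo, 2024a,b) also use the noise distribution.

For unknown noise, Wang, Yin and Zhang (2006) combine periodic inputs with a parametrization of $F$, and Csáji and Weyer (2012) use thresholds chosen by the identifier. Recently, Guo, Wang, Xue, Zhao and Zhang (2026) obtained the error $O((\log n/n)^{1/3})$ with a fixed threshold. They allow nonstationary noise with zero conditional median, and assume i.i.d. inputs independent of the noise. For i.i.d. samples, (1)–(2) is the semiparametric binary choice model, where root-$n$ estimators exist (Klein and Spady, 1993). Lin, Khamaru and Wainwright (2023) treat adaptively collected semiparametric data with known randomization probabilities.

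On the prediction side, Kalai and Sastry (2009) asked for an online algorithm for single-index models, and Rakhlin, Sridharan and Tewari (2015) proved learnability nonconstructively. The closest algorithmic result to ours is the efficient $\tilde O(n^{1/3})$ bound of Luo, Senapati and Sharan (2025) for swap multicalibration against linear functions.

Lower bounds for linear and kernel regression with adaptive regressors were given by Khamaru et al. (2021), Lattimore (2023) and Lin, Ying et al. (2023). The idea of feeding an estimate of a nuisance parameter back into the regressor comes from this line of work and from the counterexample of Lai and Wei. Our lower bound builds on it.

To our knowledge, three questions have remained open. First, is there an analogue of (3) for unknown $F$ and arbitrary feedback? Second, what is the weakest excitation under which any estimator can succeed? Third, what is the optimal regret of prediction and control without excitation?

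### 1.3 Contributions

We answer these questions for time-invariant noise.

- We prove an analogue of (3) with $n^{1/(2r+1)}$ in place of $\log n$, where $r$ is the smoothness of $F$. A lower bound on the density alone gives $n^{1/3}$. The algorithm is told neither $r$ nor that lower bound.
- We prove that no estimator can do better, even if it knows the feedback law and knows that the noise is symmetric. Without feedback, $\log n$ suffices again. The polynomial cost thus comes from the combination of feedback and unknown noise.
- We prove that the regrets of adaptive prediction and quantile tracking are $O(n^{1/(2r+1)})$ almost surely, and that this exponent is optimal.

Section 2 states the results and Section 3 proves them. Section 4 gives two closed-loop examples, and Section 5 concludes.

## 2. The main results

### 2.1 Notations and assumptions

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ and $\|\cdot\|_2$ for the supremum and $L^2$ norms of functions, and $\operatorname{Leb}$ for Lebesgue measure. The Hölder space $\mathcal C^r$ consists of functions with $\lceil r\rceil-1$ derivatives, the last being Hölder of order $r-\lceil r\rceil+1$. Its norm is the sum of the supremum norms and the Hölder constant. Positive constants $C,C_1,\dots$ depend only on fixed parameters, never on time, and $C$ may change from line to line. Put
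$$b_{k+1}=1-s_{k+1},\qquad x_k(\vartheta)=c_k-\phi_k^T\vartheta,\qquad x_k=x_k(\theta).$$

**Assumption 1.** The observed signals $(c_k,\phi_k)$ are adapted to a filtration $\{\mathcal F_k\}$, with $|c_k|\le M$ and $\|\phi_k\|\le M$.

**Assumption 2.** The parameter $\theta$ lies in a known compact convex set $D$ with more than one point. We put $L=\max_{\vartheta\in D}\|\vartheta\|$ and $B=M(L+1)$.

**Assumption 3.** The noise $v_{k+1}$ is $\mathcal F_{k+1}$-measurable and independent of $\mathcal F_k$. Its distribution function $F$ does not depend on $k$ and has a density $f$ with $f\ge\beta>0$ on $[-B,B]$.

**Assumption 4.** Either $r=1$, in which case nothing further is required, or $r>1$ and $\|F\|_{\mathcal C^r[-B,B]}\le H$.

None of $F,\beta,r,H$ is assumed known. We have $E(b_{k+1}\mid\mathcal F_k)=F(x_k)$. Throughout,
$$\gamma=\frac1{2r+1},\qquad\text{so that}\qquad 1-2r\gamma=\gamma .$$

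When $F$ is unknown, the Gram matrix no longer measures excitation. If two parameters put the numbers $x_k(\cdot)$ in the same strict order, a change of $F$ can absorb the change of parameter. Only disagreement in order is informative, as in the rank estimator of Han (1987).

**Definition 1.** Call $g,g'\in\mathbb R^n$ *comonotone* if $(g_k-g_l)(g'_k-g'_l)\ge0$ for all $k,l$. Let
$$d_n^2(\vartheta,\vartheta')=\min_{g,g'\text{ comonotone}}\ \sum_{k=1}^n\Big[(x_k(\vartheta)-g_k)^2+(x_k(\vartheta')-g_k')^2\Big].$$
The *ordinal excitation* is
$$\lambda_n=\inf_{\vartheta\ne\vartheta'\in D}\frac{1+d_n^2(\vartheta,\vartheta')}{\|\vartheta-\vartheta'\|^2}.\tag{4}$$

**Remark 1.** Knowing $F$ corresponds to requiring $g=g'$. Then $d_n^2$ becomes $\frac12\sum_k(\phi_k^T(\vartheta-\vartheta'))^2$, and (4) becomes a regularized smallest Gram eigenvalue, as in (3). Lemma 3 gives a checkable lower bound for $\lambda_n$. With a constant threshold, the scale of $\theta$ is not identifiable and must be fixed through $D$, for instance by $\vartheta_1=1$.

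### 2.2 Recursive algorithm and adaptive predictor

Let $Q$ be the inverse of $F$ on $[-B,B]$. A forecast $q$ of $b_{k+1}$ is correct exactly when
$$c_k-\phi_k^T\theta-Q(q)=0 .$$
The left side is *linear* in the unknown pair $(\theta,Q)$ and has the sign of $F(x_k)-q$. We therefore run least-squares filters that try to predict the forecast error from $c_k$, $\phi_k$ and polynomials in $q$, and choose the forecast so that they cannot succeed. This last step is the defensive forecasting of Vovk, Takemura and Shafer (2005).

At time $k$ the algorithm selects a number $z\in[0,1]$, in one of two modes.

- In **prediction mode**, $\phi_k(z)=\phi_k$ is given and the forecast is $q_k(z)=z$.
- In **control mode**, $z$ is the normalized input. The regressor $\phi_k(z)$ is known, continuous in $z$, and satisfies Assumption 1 for each $z$. Here $q_k(z)=q_k^*$ is a given $\mathcal F_k$-measurable target for $P(y_{k+1}<c_k\mid\mathcal F_k)$.

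We require
$$F(c_k-\phi_k(0)^T\theta)\ge q_k(0),\qquad F(c_k-\phi_k(1)^T\theta)\le q_k(1).\tag{5}$$
This is automatic in prediction mode. In control mode it says that the two extreme inputs bracket the target.

**Algorithm 1.** At each time $N\in\{1,2,4,\dots\}$, start one filter for every $m\in\{1,2,4,\dots\}$ with $m\le2N^{1/3}$. Initialize it with $\hat w_N=0$, $P_N=I$, $W_N=1$, and run it for $N\le k<2N$. Let $T_i$ be the Chebyshev polynomials and $\rho_i^2=\min\{1,N^{-1}e^{\sqrt{m/i}}\}$. Suppressing the index $m$, define
$$\psi_k(z)=\big[1,\ c_k,\ \phi_k(z)^T,\ \rho_1T_1(2q_k(z)-1),\dots,\rho_mT_m(2q_k(z)-1)\big]^T,$$
$$a_k(z)=\frac1{1+\psi_k(z)^TP_k\psi_k(z)},$$
$$R_k(z,b)=\sqrt{a_k(z)}\,\exp\frac{(b-q_k(z))^2-a_k(z)\big(b-q_k(z)-\psi_k(z)^T\hat w_k\big)^2}{2}.$$
Summing over the filters, put
$$\Gamma_k(z)=\sum_mW_k\,[R_k(z,1)-R_k(z,0)].$$
Let $z_k$ be the smallest $z\in[0,1]$ with $\Gamma_k(z)\le0$, or $z_k=1$ if there is none. Write $q_k,\phi_k,\psi_k,a_k$ for the values at $z_k$. After observing $e_{k+1}=b_{k+1}-q_k$, update
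$$\begin{aligned}
\hat w_{k+1}&=\hat w_k+a_kP_k\psi_k(e_{k+1}-\psi_k^T\hat w_k),\\
P_{k+1}&=P_k-a_kP_k\psi_k\psi_k^TP_k,\\
W_{k+1}&=W_kR_k(z_k,b_{k+1}).
\end{aligned}$$

The parameter estimate $\hat\theta_n$ is the least-norm $\vartheta$ solving the convex program
$$\min_{\vartheta\in D,\ g\in\mathbb R^n}\ \sum_{k=1}^n(x_k(\vartheta)-g_k)^2\quad\text{subject to } g_k\le g_l\text{ whenever }q_k\le q_l .\tag{6}$$

**Remark 2.** The proof works with any zero of $\Gamma_k$. It also works with any point where $|\Gamma_k|\le N^{-1}\sum_mW_k$, at the price of a factor $e$ in (13). In prediction mode the derivatives of $R_k$ are polynomially bounded in $k$. Thus, if $\Gamma_k(0)>0>\Gamma_k(1)$, bisection finds such a point in $O(\log k)$ evaluations; otherwise an endpoint serves. Each evaluation costs $O(p^2\log k+k^{2/3})$ operations. Program (6) is not recursive, but neither prediction nor control uses it.

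### 2.3 Global convergence results and their sharpness

**Theorem 1.** *Let Assumptions 1–4 and (5) hold. For each $\alpha\in(0,1)$, with probability at least $1-\alpha$,*
$$\|\hat\theta_n-\theta\|^2\le C\log(e/\alpha)\,\frac{n^{\gamma}}{\lambda_n}\qquad\text{for all }n.\tag{7}$$
*In particular $\|\hat\theta_n-\theta\|^2=O(n^\gamma/\lambda_n)$ a.s., and $\hat\theta_n\to\theta$ a.s. on the event*
$$n^{1/(2r+1)}=o(\lambda_n).\tag{8}$$

For the converse, take $p=1$, $D=[0,1]$ and $M=2$. Let $\mathcal N_r$ be the class of symmetric distributions on $[-4,4]$ with density between $1/16$ and $3/16$ and with $\|F\|_{\mathcal C^r[-4,4]}\le2$. It contains the uniform distribution $F_0(x)=1/2+x/8$.

A *feedback law* computes $(c_k,\phi_k)$ from past observations and independent random numbers, subject to Assumption 1. Estimators may know both the law and these random numbers.

**Theorem 2.**

*(i) Let $r>1$ be non-integer. There are a feedback law and a probability measure $\Pi$ on $\mathcal N_r$ such that*
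$$\liminf_{n\to\infty}\lambda_n/n^{\gamma}>0\quad\text{a.s.}$$
*for the system $(\theta,F)=(0,F_0)$ and for $\Pi$-almost every system $(1,F)$. Every estimator that is strongly consistent for $(0,F_0)$ converges a.s. to the wrong value $0$ for $\Pi$-almost every system $(1,F)$.*

*(ii) Let $r\ge1$. There is $C=C(r)$ such that, for all $n\ge C$ and $\delta\in[n^{-r\gamma},1]$, some feedback law has the following property. For every estimator $\check\theta_n$ there is $(\theta,F)\in\{0,\delta\}\times\mathcal N_r$ with*
$$P\left(\lambda_n\ge\frac{n^\gamma}{C\delta^2}\ \text{ and }\ |\check\theta_n-\theta|\ge\frac\delta2\right)\ge\frac13 .$$

**Remark 3.** By (i), the $o$ in (8) cannot be replaced by $O$ for any estimator. For integer $r$, applying (i) with a slightly larger smoothness shows that the exponent in (8) cannot be lowered. By (ii), the bound (7) is optimal up to a constant at every level of excitation from order $n^\gamma$ to order $n$. At the upper end, the minimax error is of order $n^{-r/(2r+1)}$, although $\theta$ is a scalar.

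Without feedback the situation is different.

**Theorem 3.** *Let Assumptions 1–3 hold with deterministic signals $(c_k,\phi_k)$ and known $\beta$. Then there is an estimator with*
$$\|\check\theta_n-\theta\|^2=O(\log n/\lambda_n)\quad\text{a.s.}$$

The last theorem needs no excitation. In control mode, $\phi_k^T\theta+Q(q_k^*)$ is the conditional $q_k^*$-quantile of the hidden output, and the aim is to make it follow $c_k$.

**Theorem 4.** *Let Assumptions 1–4 and (5) hold. In control mode,*
$$\sum_{k=1}^n\big(\phi_k^T\theta+Q(q_k^*)-c_k\big)^2=O(n^\gamma)\quad\text{a.s.}$$
*In prediction mode, if $f\le H$ on $[-B,B]$ (which is automatic for $r>1$),*
$$\sum_{k=1}^n\big(F(x_k)-q_k\big)^2=O(n^\gamma)\quad\text{a.s.}$$
*Conversely, let $r>1$ be non-integer. For every controller, and for every predictor, there is a system with $F\in\mathcal N_r$ on which the corresponding sum is a.s. at least $n^\gamma/C$ for all large $n$.*

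## 3. Proofs of the main results

We first establish six lemmas. Lemmas 1 and 2 give the upper bounds, Lemma 3 bounds $\lambda_n$ from below, and Lemmas 4–6 give the lower bounds.

We use two classical facts (DeVore and Lorentz, 1993, Chapter 7).

- *Jackson's theorem.* Each $Q\in\mathcal C^r[0,1]$ is within uniform distance $C_r\|Q\|_{\mathcal C^r}m^{-r}$ of a polynomial of degree at most $m$.
- *Jackson's kernel.* There is an even nonnegative trigonometric polynomial $J_m$ of degree at most $m$ with $\int_{-\pi}^\pi J_m=1$ and $\int_{-\pi}^{\pi}u^2J_m(u)\,du\le Cm^{-2}$.

**Lemma 1.** *Under Assumptions 3–4, $Q$ has an increasing extension to $[0,1]$ with the following property. For each $m\in\{1,2,4,\dots\}$ there is $Q_m(q)=\sum_{i=0}^m\alpha_iT_i(2q-1)$ such that, for all $q,q'\in[0,1]$,*
$$\|Q-Q_m\|_\infty\le Cm^{-r},\tag{9}$$
$$\sum_{i=0}^m\alpha_i^2\le C,\qquad\sum_{i=1}^m\alpha_i^2e^{-\sqrt{m/i}}\le Cm^{-2r},\tag{10}$$
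$$(Q(q')-Q_m(q))(q'-q)\ge C_1^{-1}(Q(q')-Q_m(q))^2-Cm^{-2r}.\tag{11}$$
*If $f\le H$ on $[-B,B]$, then also $|q'-q|\le C|Q(q')-Q(q)|$.*

**Proof.** Suppose $r>1$. On $[F(-B),F(B)]$, the function $\log Q'$ is bounded in $\mathcal C^{r-1}$. Extend it to $[0,1]$ by its Taylor polynomials at the endpoints, exponentiate and integrate. This gives $\|Q\|_{\mathcal C^r}\le C$ and $K^{-1}\le Q'\le K$ for a constant $K$. Jackson's theorem gives (9). With $A=Q(q')-Q(q)$ and $\epsilon=Q(q)-Q_m(q)$,
$$(A+\epsilon)(q'-q)\ge \frac{A^2}K-K|A\epsilon|\ge\frac{(A+\epsilon)^2}{4K}-C\epsilon^2,$$
which gives (11).

Suppose $r=1$. Extend $Q$ with slope $1/\beta$, so that it is $1/\beta$-Lipschitz. With $q(t)=(1+\cos t)/2$, define
$$Q_m(q(t))=\int_{-\pi}^{\pi}Q(q(t+u))J_m(u)\,du .$$
This is a polynomial of degree at most $m$ and satisfies (9). For $A=Q(q')-Q(q(t+u))$, monotonicity and the Lipschitz bound give
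$$A\,(q'-q(t))\ge\beta A^2-|Au|\ge\frac{\beta A^2}2-\frac{u^2}{2\beta}.$$
Integrating against $J_m$ and applying Jensen's inequality gives (11). In both cases the last assertion of the lemma follows from the construction.

Finally, $Q_m(q(t))=\sum_i\alpha_i\cos it$. Parseval's identity gives $\sum_i\alpha_i^2\le C$ and, for dyadic $l\le m$,
$$\sum_{i>l}\alpha_i^2\le2\|Q_m-Q_l\|_\infty^2\le Cl^{-2r}.$$
Grouping the indices $i\ge2$ into the blocks $(m2^{-\nu},m2^{1-\nu}]$, we bound the second sum in (10) by
$$Ce^{-\sqrt m}+Cm^{-2r}\sum_{\nu\ge1}2^{2r\nu}e^{-\sqrt{2^{\nu-1}}}\le Cm^{-2r}.\qquad\square$$

**Lemma 2.** *Under the conditions of Theorem 1, with probability at least $1-\alpha$,*
$$\sum_{k=1}^n(x_k-Q(q_k))^2\le C\log(e/\alpha)\,n^\gamma\qquad\text{for all }n .$$

**Proof.** Fix $N$. Sums over $k$ below range over $N\le k<2N$.

For each filter, the Gaussian law with mean $\hat w_k$ and covariance $P_k$ is the standard Gaussian law tilted by
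$$\exp\sum_{i=N}^{k-1}\big[w^T\psi_ie_{i+1}-(w^T\psi_i)^2/2\big].$$
If $w$ has this tilted law and $Z=w^T\psi_k(z)$, a Gaussian integration gives
$$R_k(z,b)=E\exp\big(Z(b-q_k(z))-Z^2/2\big).$$
Hence $W_k$ is the normalizing constant of the tilt, and
$$\log W_{2N}=\max_w\Big\{\sum_k\big[w^T\psi_ke_{k+1}-\tfrac12(w^T\psi_k)^2\big]-\tfrac12\|w\|^2\Big\}-\tfrac12\log\det P_{2N}^{-1}.\tag{12}$$

By Hoeffding's lemma, $q_kR_k(z_k,1)+(1-q_k)R_k(z_k,0)\le1$. Therefore
$$E\Big(\sum_mW_{k+1}\,\Big|\,\mathcal F_k\Big)\le\sum_mW_k+(F(x_k)-q_k)\Gamma_k(z_k).$$
If $\Gamma_k(z_k)<0$ then $z_k=0$, and if $\Gamma_k(z_k)>0$ then $z_k=1$. By (5), the last term is never positive. There are at most $2N$ filters, so each satisfies
$$EW_{2N}\le2N.\tag{13}$$

Now take the filter with $N^\gamma\le m<2N^\gamma$, and put
$$g_k=\frac{x_k-Q_m(q_k)}{2C_1}=w^T\psi_k,\qquad w=\frac1{2C_1}\Big[-\alpha_0,\,1,\,-\theta^T,\,-\frac{\alpha_1}{\rho_1},\dots,-\frac{\alpha_m}{\rho_m}\Big]^T .$$
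By (10), $\|w\|^2\le C(1+Nm^{-2r})\le CN^\gamma$. By Hadamard's inequality,
$$\log\det P_{2N}^{-1}\le C\log(2N)+\sum_{i=1}^m\log\big(1+e^{\sqrt{m/i}}\big)\le C\log(2N)+3m\le CN^\gamma .$$

Let $t=4N/\alpha$. By (13), Hoeffding's lemma and Markov's inequality, outside an event of probability $2/t$ we have both
$$W_{2N}\le2Nt\qquad\text{and}\qquad-\sum_kg_k(b_{k+1}-F(x_k))\le\tfrac12\sum_kg_k^2+\log t .$$
Combining these with (12) gives
$$\sum_kg_k(F(x_k)-q_k)\le\sum_kg_k^2+CN^\gamma+\log(2Nt^2).$$
By (11) with $q'=F(x_k)$, the left side is at least $2\sum_kg_k^2-CN^\gamma$. Hence $\sum_kg_k^2\le C\log(e/\alpha)N^\gamma$. By (9), the same bound holds for $\sum_k(x_k-Q(q_k))^2$.

Sum over dyadic $N\le n$. The exceptional probabilities over all $N$ add up to at most $\alpha$. $\square$

**Lemma 3.** *Let the signals be bounded by $M$ and adapted to a filtration $\{\mathcal G_k\}$, with $\mathcal G_k=\mathcal G_0$ for $k<0$. Fix an integer $\ell\ge1$ and $\eta\in(0,1)$. For $n\ge C$ and $\sigma\in[n^{-1/2},1]$, the following implication holds on an event of probability at least $1-e^{-n/C}$. If*
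$$\sum_{k=1}^nP\big(|\omega^T\phi_k-g(x_k(\vartheta))|\ge\sigma\ \big|\ \mathcal G_{k-\ell}\big)\ge\eta n\tag{14}$$
*for all $\vartheta\in D$, all unit vectors $\omega\in\operatorname{span}(D-D)$ and all continuous $g$, then $\lambda_n\ge\eta n\sigma^2/64$.*

**Proof.** Let $\mathcal H$ be the class of functions $(c,\phi)\mapsto\omega^T\phi-g(c-\phi^T\vartheta)$ in which $|g|\le M$ and $g$ is $2\sigma\sqrt n$-Lipschitz. Discretizing $\omega$, $\vartheta$ and $g$ on $[-B,B]$ gives a uniform $\sigma/2$-net of $\mathcal H$ with at most $e^{C\sqrt n}$ elements.

Apply Azuma's inequality to each net element, along each residue class of $k$ modulo $\ell$. With probability at least $1-e^{-n/C}$, for every net element, the number of times at which its absolute value is at least $\sigma$ is within $\eta n/2$ of the sum in (14). On this event, (14) implies that every member of $\mathcal H$ has absolute value at least $\sigma/2$ at $\eta n/2$ or more times.

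Take $\vartheta\ne\vartheta'$ and put $\delta=\|\vartheta-\vartheta'\|$. If $\delta^2\le1/(n\sigma^2)$, the ratio in (4) is at least $n\sigma^2$. Otherwise, let $(g_k),(g'_k)$ attain $d_n(\vartheta,\vartheta')$. Comonotonicity gives a 2-Lipschitz function $G$ with
$$g_k'-g_k=G\big((g_k+g_k')/2\big);$$
this is the parametrization of Minty (1962). With $\omega=(\vartheta-\vartheta')/\delta$ and $\bar\vartheta=(\vartheta+\vartheta')/2$,
$$|\delta\,\omega^T\phi_k-G(x_k(\bar\vartheta))|\le2|x_k(\vartheta)-g_k|+2|x_k(\vartheta')-g_k'|.$$
Let $g$ be $G/\delta$ truncated to $[-M,M]$. It defines a member of $\mathcal H$, so
$$\frac{d_n^2(\vartheta,\vartheta')}{\delta^2}\ge\frac18\sum_{k=1}^n\big(\omega^T\phi_k-g(x_k(\bar\vartheta))\big)^2\ge\frac{\eta n\sigma^2}{64}.\qquad\square$$

**Random noise distributions.** Fix two smooth functions with values in $[0,1]$. The first, $\chi$, is supported in $(0,1)$ and equals $1$ on $[1/4,3/4]$. The second, $\zeta$, is 1-periodic, vanishes near the integers, and satisfies $\zeta(y)=y$ on $[1/4,3/4]$. With independent uniform signs $\varepsilon_{ji}$, define *level $j$* by
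$$h_j(x)=A_j\sum_{i=0}^{2^j-1}\varepsilon_{ji}\,\chi(2^jx-i),\qquad A_j=\kappa2^{-jr}.$$
We use two priors for a function $h$ on $[0,2]$.

- **Prior I**, for non-integer $r>1$, is $h=\sum_{j\ge0}h_j$.
- **Prior II**, for $r\ge1$ and a given $J$, is $h(x)=h_J(x)+A_J\zeta(Sx)I(1\le x\le2)$. Here $S=K2^J$, and $K$ is a fixed even integer with $K\ge18\|\chi'\|_\infty$.

Extend $h$ to an odd function vanishing outside $[-2,2]$. In both cases $\|h\|_{\mathcal C^r}\le C\kappa$, even if the signs are replaced by arbitrary numbers in $[-1,1]$. For Prior I, this follows by summing over $j$ the bound
$$|h_j^{(\nu)}(x)-h_j^{(\nu)}(x')|\le C\kappa2^{-j(r-\nu)}\min\{1,2^j|x-x'|\},\qquad\nu=\lfloor r\rfloor .$$

Take $\kappa=\kappa(r)$ so small that all these functions satisfy $|h'|\le1/2$ and that
$$F_h=F_0\circ(\mathrm{id}+h),\qquad F^h=F_0\circ(\mathrm{id}+h)^{-1}$$
belong to $\mathcal N_r$.

On $[0,2]$, both $F_h$ and $F^h$ take values in $[1/2,3/4]$. Replacing $h$ by $\tilde h$ changes them by at most $\|h-\tilde h\|_\infty/4$. So the corresponding Bernoulli laws satisfy
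$$\sum_{b=0}^1\frac{P_h(b\mid x)^2}{P_{\tilde h}(b\mid x)}\le\exp\big(\|h-\tilde h\|_\infty^2\big),\qquad x\in[0,2].\tag{15}$$

The next two lemmas are versions, with exponential tails, of the arguments of Assouad (1983) and Barron (1998). Probabilities in them include the randomness of $h$.

**Lemma 4.** *Let the prior contain level $j$, and let the noise law be $F_h$ or $F^h$. Suppose the points $x_i\in[0,2]$ are computed from past observations and independent random numbers. If $kA_j^2\le2^j/16$, then any function $\hat h$ computed from at most $k$ observations satisfies*
$$\operatorname{Leb}\{x\in[0,1]:|\hat h(x)-h(x)|\ge A_j\}\ge1/16$$
*with probability at least $1-\exp(-2^j/32)$.*

**Proof.** Let $P^\circ$ be the law under which $h$ has the same prior but the observations are generated from $h-h_j$. Under $P^\circ$, the signs of level $j$ are independent of $(\hat h,h-h_j)$.

Condition on this pair. Each of the $2^j$ bumps has a plateau of length $2^{-j}/2$. For at least one value of its sign, $|\hat h-h|\ge A_j$ on at least half of that plateau. By Hoeffding's inequality, at least $2^j/4$ signs take such a value, except with $P^\circ$-probability $e^{-2^j/8}$. When they do, the set in the lemma has measure at least $1/16$.

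By (15), the likelihood ratio of the true law to $P^\circ$ has second moment at most $e^{kA_j^2}\le e^{2^j/16}$. The Cauchy–Schwarz inequality completes the proof. $\square$

From now on, $X_1,X_2,\dots$ are i.i.d. uniform on $[0,2]$. In the experiment with noise law $F_h$ and $x_k=X_k$, put
$$\bar h_k=E(h\mid X_i,b_{i+1},\ i<k),\qquad\Delta_k=\bar h_k-h .$$
Bayes' formula expresses $\bar h_k$ as a fixed function of the past data.

**Lemma 5.** *For $J\ge0$, let $t_J$ be the sum of the amplitudes $A_j$ of the levels $j>J$ present in the prior. With probability at least $1-\exp(-2^J)$,*
$$\sum_{k=1}^n\|\Delta_k\|_2^2\le640\,(2^J+nt_J^2).$$

**Proof.** Write $\Sigma$ for the sum and $L_n(h)$ for the likelihood. Since $F_h$ is affine in $h$,
$$Z:=\int\frac{L_n(\tilde h)}{L_n(h)}\,\Pi(d\tilde h)=\prod_{k=1}^n\frac{P_{\bar h_k}(b_{k+1}\mid X_k)}{P_h(b_{k+1}\mid X_k)},$$
where $\Pi$ is the prior. Bernoulli laws with means $q,q'$ have Hellinger affinity at most $1-(q-q')^2/2$. Given $h$ and the past, the square root of the $k$th factor therefore has mean at most $1-\|\Delta_k\|_2^2/256$. Hence $E(Z^{1/2}e^{\Sigma/256})\le1$.

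The functions $\tilde h$ that share the signs of $h$ up to level $J$ have prior mass at least $\exp(-2^{J+1})$ and satisfy $\|h-\tilde h\|_\infty\le2t_J$. Restrict the integral to them and use Jensen's inequality and (15). This gives $EZ^{-1}\le\exp(2^{J+1}+4nt_J^2)$.

By Hölder's inequality,
$$Ee^{\Sigma/384}\le\big(E(Z^{1/2}e^{\Sigma/256})\big)^{2/3}(EZ^{-1})^{1/3}\le\exp\frac{2^{J+1}+4nt_J^2}{3}.$$
Markov's inequality gives the claim. $\square$

The posterior mean is thus inaccurate early and accurate later. The next lemma shows that no single function can fit both periods.

**Lemma 6.** *Let $\sigma>0$ and $\eta\in(0,1)$. Suppose that*

*(a) at least $\eta n$ times $k\le n$ satisfy $\operatorname{Leb}\{x\in[0,1]:|\Delta_k(x)|\ge5\sigma\}\ge1/16$, and*

*(b) $\sum_{k\le n}\|\Delta_k\|_2^2\le n\sigma^2/1536$.*

*Let $t\in\mathbb R$ be such that $|th'|\le1/2$ and $|t\bar h_k'|\le1/2$ on $[0,1]$ for all $k\le n$. Then for every continuous $g$,*
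$$\sum_{k=1}^n\tfrac12\operatorname{Leb}\big\{x\in[0,2]:|\bar h_k(x)-g(x+t\bar h_k(x))|\ge\sigma\big\}\ge\frac{\eta n}{768}.\tag{16}$$

**Proof.** The maps $U_k=\mathrm{id}+t\bar h_k$ and $U=\mathrm{id}+th$ are bijections of $[0,1]$ with slopes in $[1/2,3/2]$. Put $G_k=\bar h_k\circ U_k^{-1}$ and $G=h\circ U^{-1}$.

Let $\xi=U_k(x)=U(x')$ and $V=G_k(\xi)-G(\xi)$. Then $x'-x=tV$ and $V=\Delta_k(x)+h(x)-h(x')$. Since $|h(x)-h(x')|\le|V|/2$,
$$\tfrac23|\Delta_k(x)|\le|V|\le2|\Delta_k(x)|.$$
At the times in (a), it follows that $\operatorname{Leb}\{|G_k-G|\ge3\sigma\}\ge1/32$.

By (b), at least $n/2$ times have $\|\Delta_k\|_2^2\le\sigma^2/768$. At these times $\|G_k-G\|_2^2\le6\|\Delta_k\|_2^2$, so $\operatorname{Leb}\{|G_k-G|>\sigma\}\le1/128$.

If $\operatorname{Leb}\{\xi\in[0,1]:|g-G|\ge2\sigma\}\ge1/64$, each of the latter times has $\operatorname{Leb}\{|G_k-g|\ge\sigma\}\ge1/128$. Otherwise, each time in (a) has $\operatorname{Leb}\{|G_k-g|\ge\sigma\}\ge1/64$. Taking preimages under $U_k$ multiplies measure by at least $2/3$, and (16) follows. $\square$

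**Proof of Theorem 1.** The pair $(\theta,(Q(q_k))_k)$ is feasible in (6). If $(\hat\theta_n,\hat g)$ is optimal, then $\hat g$ and $(Q(q_k))_k$ are comonotone. Therefore
$$d_n^2(\theta,\hat\theta_n)\le\sum_{k=1}^n(x_k-Q(q_k))^2+\sum_{k=1}^n(x_k(\hat\theta_n)-\hat g_k)^2\le2\sum_{k=1}^n(x_k-Q(q_k))^2 .$$
Lemma 2 and (4) give (7). Letting $\alpha\to0$ gives the almost sure statements. $\square$

**Proof of Theorem 2.** For $\delta\in(0,1]$, use the feedback law
$$c_k=X_k+\bar h_k(X_k),\qquad\phi_k=\bar h_k(X_k)/\delta .\tag{17}$$
Then $c_k\in[0,2]$, and $|\phi_k|\le1$ for the choices made below.

*Step 1: two indistinguishable experiments.* Suppose $\theta=\delta$ and $F=F_h$, with $h$ drawn from the prior. Then $x_k=X_k$. Given $X_k$ and the past data, $b_{k+1}=1$ has probability
$$F_{\bar h_k}(X_k)=F_0(c_k).$$
This is also its probability for the system $(0,F_0)$. By induction, the entire data sequence has the same law in the two experiments:
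$$P_{0,F_0}=\int P_{\delta,F_h}\,\Pi(dh).\tag{18}$$

It remains to bound $\lambda_n$ from below, and we do so in the mixture experiment. We have
$$x_k(\vartheta)=X_k+t\bar h_k(X_k),\qquad t=1-\vartheta/\delta\in[1-1/\delta,\,1].$$
Let $\mathcal G_k$ be generated by $h$ and $(X_i,b_{i+1})_{i\le k}$. If (16) holds for all such $t$, then (14) holds with $\ell=1$, with $\sigma/\delta$ in place of $\sigma$, and with $\eta/768$ in place of $\eta$.

*Step 2: part (i).* Take Prior I and $\delta=1$. Let $j(k)$ be the least $j$ with $kA_j^2\le2^j/16$. Then $2^{j(k)}\asymp k^\gamma$ and $A_{j(k)}\asymp k^{-r\gamma}$. Apply Lemma 4 with $j=j(k)$ and Lemma 5 with $J=j(n)$. By the Borel–Cantelli lemma, almost surely, for all large $k$ and $n$,
$$\operatorname{Leb}\{x\in[0,1]:|\Delta_k(x)|\ge k^{-r\gamma}/C_2\}\ge\frac1{16},\qquad\sum_{k\le n}\|\Delta_k\|_2^2\le C_3n^\gamma .\tag{19}$$

Put $\sigma=(1536C_3)^{1/2}n^{-r\gamma}$, so that (b) holds. Choose $\eta<1/2$ with $(2\eta)^{-r\gamma}\ge5C_2(1536C_3)^{1/2}$. Then every sufficiently large $k\le2\eta n$ satisfies the inequality in (a), so (a) holds for large $n$.

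Since $t\in[0,1]$, Lemma 6 applies. Lemma 3 and the Borel–Cantelli lemma give $\lambda_n\ge n^\gamma/C$ for all large $n$, almost surely.

By (18), an event determined by the data has $P_{0,F_0}$-probability one if and only if it has $P_{1,F_h}$-probability one for almost every $h$. Apply this to the excitation bound and to the event that a given estimator converges to $0$. This proves (i), with $\Pi$ identified with the law of $F_h$.

*Step 3: part (ii).* Take Prior II. Put $K_0=640\cdot1536\cdot256$, and let $J$ be the largest integer with $nA_J^2\ge K_02^J$. Write $A=A_J$ and $\sigma=A/16$. Then $2^J\asymp n^\gamma$ and $A\asymp n^{-r\gamma}$. Maximality of $J$ gives $A\le2^rK_0^{r\gamma}\kappa^\gamma n^{-r\gamma}$. After decreasing $\kappa$ we may therefore assume $A\le n^{-r\gamma}\le\delta$.

Lemma 4 applies to all $k\le2^J/(16A^2)$, and these form at least a fixed fraction $\eta$ of the times up to $n$. Lemma 5 applies with $t_J=0$. Hence (a) and (b) hold with probability tending to one.

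Put $\Lambda=A2^J\|\chi'\|_\infty\le1/2$. Lemma 6 gives (16) for $|t|\le1/(2\Lambda)$.

The remaining values are $t=-\tau$ with $1/(2\Lambda)<\tau\le1/A$. For these we use the interval $[1,2]$, on which $\bar h_k(x)=h(x)=A\zeta(Sx)$. Put $\Theta=\tau AS-1$, which lies in $[8,S]$. For $x=(i+y)/S$ with integer $S\le i<2S$ and $y\in[1/4,3/4]$,
$$h(x)=Ay,\qquad x-\tau h(x)=(i-\Theta y)/S .$$
Choose an integer $\nu\in[\Theta/8,\Theta/4]$, and consider the points with $i<3S/2$ and $y\le1/2$. They form a set of measure $1/8$. On this set, the translation $(i,y)\mapsto(i+\nu,\,y+\nu/\Theta)$ preserves $x-\tau h(x)$ and increases $h$ by at least $2\sigma$.

Whatever $g$ is, one point of each such pair therefore satisfies $|h(x)-g(x-\tau h(x))|\ge\sigma$. So this inequality holds on a set of measure at least $1/16$ at every time $k$, and (16) holds for these $t$ as well.

Lemma 3 now gives $\lambda_n\ge n^\gamma/(C\delta^2)$ with probability tending to one under the law (18), uniformly in $\delta$. The events $\{|\check\theta_n|\ge\delta/2\}$ and $\{|\check\theta_n-\delta|\ge\delta/2\}$ cover the sample space. For large $n$, one of them therefore meets the excitation event with probability at least $1/3$. In the first case take $(0,F_0)$. In the second, (18) provides a suitable $(\delta,F_h)$. $\square$

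**Proof of Theorem 3.** We use pairwise tests between convex sets and a minimum distance rule, following Birgé (1983) and Yatracos (1985). Define the polyhedra
$$\mathcal K(\vartheta)=\big\{\mu\in\mathbb R^n:\ \mu_l-\mu_k\ge\beta(x_l(\vartheta)-x_k(\vartheta))\text{ whenever }x_l(\vartheta)\ge x_k(\vartheta)\big\}.$$
The mean $\mu^0=(F(x_k))_k$ of the vector $b=(b_{k+1})_k$ belongs to $\mathcal K(\theta)$.

If $\mu'\in\mathcal K(\vartheta')$, then $x_k(\vartheta')=G(\mu_k')$ for a nondecreasing $1/\beta$-Lipschitz function $G$. For any $\mu\in\mathcal K(\vartheta)$, the vectors $(x_k(\vartheta))_k$ and $(G(\mu_k))_k$ are comonotone. Hence
$$d_n(\vartheta,\vartheta')\le\beta^{-1}\operatorname{dist}(\mathcal K(\vartheta),\mathcal K(\vartheta')).\tag{20}$$

Partition $D$ by the signs of the affine functions $x_l(\cdot)-x_k(\cdot)$, and refine the partition to diameter at most $n^{-1/2}$. There are at most $Cn^{3p}$ cells. Choose a point $\vartheta_i$ in each and write $\mathcal K_i=\mathcal K(\vartheta_i)$. If $\theta$ lies in cell $i_0$, then $\mathcal K_{i_0}$ is a translate of $\mathcal K(\theta)$ by a vector of norm at most $\beta M$.

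For each pair $\mathcal K_i,\mathcal K_j$ at positive distance, choose a unit vector $\omega_{ij}$ such that
$$\omega_{ij}^T(\mu'-\mu)\ge\operatorname{dist}(\mathcal K_i,\mathcal K_j)\qquad\text{for all }\mu\in\mathcal K_i,\ \mu'\in\mathcal K_j .$$
For the other pairs put $\omega_{ij}=0$. Define $\|\mu\|_*=\max_{i,j}|\omega_{ij}^T\mu|$. Let $\hat\imath$ minimize $\inf_{\mu\in\mathcal K_i}\|b-\mu\|_*$ over $i$, and put $\check\theta_n=\vartheta_{\hat\imath}$.

The vectors $\omega_{ij}$ are deterministic; this is where the absence of feedback is used. Hoeffding's inequality and the Borel–Cantelli lemma give $\|b-\mu^0\|_*=O(\sqrt{\log n})$ a.s. Consequently
$$\operatorname{dist}(\mathcal K_{i_0},\mathcal K_{\hat\imath})\le2\|b-\mu^0\|_*+2\beta M=O(\sqrt{\log n}).$$
By (20) and (4), $\|\check\theta_n-\vartheta_{i_0}\|^2=O(\log n/\lambda_n)$. Finally, $\|\vartheta_{i_0}-\theta\|^2\le1/n$ and $\lambda_n=O(n)$. $\square$

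**Proof of Theorem 4.** In control mode, the summand equals $(x_k-Q(q_k))^2$. In prediction mode it is at most $C(x_k-Q(q_k))^2$, by the last assertion of Lemma 1. Both upper bounds follow from Lemma 2.

For the converse, draw $h$ from Prior I.

For prediction, take $\phi_k=0$, $c_k=X_k$ and $F=F_h$. Any forecast can be written as $F_0(X_k+\hat h_k(X_k))$, where the function $\hat h_k$ is determined by the past. Its error is $(\hat h_k-h)(X_k)/8$.

For control, take $\theta=1$, $c_k=0$, $\phi_k(z)=2z-2$, $F=F^h$ and $q_k^*=F_0(X_k)$. Then (5) holds and $Q(q_k^*)=X_k+h(X_k)$. Any controller produces $x_k=X_k+\hat h_k(X_k)\in[0,2]$, so its error has absolute value $|(\hat h_k-h)(X_k)|$.

In both cases Lemma 4 gives the first bound in (19) with $\hat h_k-h$ in place of $\Delta_k$. For all large $k$, the error is thus at least $k^{-r\gamma}/C$ with conditional probability at least $1/32$. By the martingale strong law, this happens at $n/64$ or more of the times $k\le n$, for all large $n$. The sum of squared errors is then at least $n^\gamma/C$. By Fubini's theorem, this holds almost surely for almost every fixed $h$. $\square$

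## 4. Examples

**Example 1 (fixed threshold and attenuating dither).** Let $c_k\equiv c$ and $\phi_k=[u_k,\dots,u_{k-p+1}]^T$ with $p\ge2$, and let $D\subset\{\vartheta_1=1\}$. In the manner of Chen and Guo (1991), apply
$$u_k=u_k^0+k^{-\epsilon}\xi_k,\qquad0\le\epsilon<1/2 .$$
Here $u_k^0$ is any uniformly bounded function of $s_2,\dots,s_k$. The $\xi_k$ are i.i.d. uniform on $[-1,1]$ and independent of the noise.

Condition on the past up to time $k-p$. Then $\phi_k$ is one of at most $2^p$ fixed vectors plus a dither vector, which is uniform on a box with sides at least $2k^{-\epsilon}$.

Let $\omega\in\operatorname{span}(D-D)$ be a unit vector, so that $\omega_1=0$. Moving $\phi_k$ along $\omega-(\omega^T\vartheta)[1,0,\dots,0]^T$ leaves $x_k(\vartheta)$ unchanged and changes $\omega^T\phi_k$ at unit rate. By Fubini's theorem and a union bound over the $2^p$ vectors, the event $|\omega^T\phi_k-g(x_k(\vartheta))|<\sigma$ has conditional probability at most $C\sigma k^\epsilon$ for $k\ge p$.

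Apply Lemma 3 with $\ell=p$ and with $\sigma$ a small multiple of $n^{-\epsilon}$. It gives $\lambda_n\ge n^{1-2\epsilon}/C$ eventually, almost surely. By Theorem 1,
$$\|\hat\theta_n-\theta\|=O\big(n^{\epsilon-r/(2r+1)}\big)\quad\text{a.s.}$$
Any $\epsilon<1/3$ therefore gives consistency under Assumption 3 alone. For Gaussian noise with unknown mean and variance, any $\epsilon<1/2$ does.

**Example 2 (tracking from the sign of the error).** Let $c_k=y_{k+1}^*$ be a bounded reference, and run Algorithm 1 in control mode with $q_k^*\equiv1/2$. Suppose that (5) holds and that the unknown noise has mean and median zero and a finite fourth moment.

Then $y_{k+1}-y_{k+1}^*=v_{k+1}-x_k$, and Theorem 4 gives $\sum_{k\le n}x_k^2=O(n^{1/3})$. By the martingale strong law, $\sum_{k\le n}x_kv_{k+1}=O(1+\sum_{k\le n}x_k^2)$. The law of the iterated logarithm for $v_k^2$ now yields
$$\frac1n\sum_{k=1}^n(y_{k+1}-y_{k+1}^*)^2=Ev_2^2+O\left(\sqrt{\frac{\log\log n}{n}}\right)\quad\text{a.s.}$$
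For this sensor, the tracking rate of Zhang, Zhao and Guo (2022) thus holds without knowledge of the noise distribution.

## 5. Concluding remarks

For binary-valued observations, excitation exceeding $\log n$ suffices when the noise distribution is known, and also when the loop is open. When the distribution is unknown and the loop is closed, the threshold is $n^{1/(2r+1)}$, the same order as the optimal cumulative prediction error. The feedback law (17) explains why. It moves whatever is learned about the noise into the regressor, so that a wrong parameter explains the data exactly as well as the true one.

For integer $r$, we have proved the minimax rate and the exponent of the almost sure threshold, but have not settled the boundary case $\lambda_n\asymp n^{1/(2r+1)}$. A fully recursive replacement for (6), and extensions to unbounded regressors and drifting noise distributions, also remain open.
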